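# ONE COUNT, NOT TWO: A BOUNDED DOSE TO BUILD A CACHE, $\log N\log\log N$ TO TRUST IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a fixed number of training examples decide how a model answers, however much other data it sees? A recent two-route model of attention suggests two such counts: one builds a cache behind a shortcut, and the other makes the cache win when the two disagree. The theorem behind this picture holds to first order in the step size. It bounds the first dose under a hypothesis on the trajectory and leaves the second implicit. We analyse the exact gradient steps with no hypothesis on the trajectory. The first dose is a count: it has explicit bounds for every dataset size $N$ and every order of the examples. The second dose diverges. When the conflicting examples are evenly spaced or shuffled, it has a sharp threshold at $c_\eta\log N\log\log N$, where $c_\eta$ is an explicit function of the step size alone. The best order that begins with substantial clean training needs $\Theta(\log\log N)$ examples. In every order, the cache loses only $O(\log N\log\log N)$ of the conflicts it meets in training, and this bound is tight.

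## 1 INTRODUCTION

Souly et al. (2025) found that about 250 poisoned documents backdoor language models across a wide range of corpus sizes. Anonymous (2027) observed a similar law in a small decoder and proposed a model of it. A query can obtain its answer from a visible *copy* of a source or from a *cache* of that source. On a *clean* example both routes are right. On a *blocked* example the copy is hidden, and on a *corrupted* example it is wrong. A training stream has $N$ examples, of which $E$ are blocked and $C$ are corrupted.

The main theorem of that paper (Theorem 4.3, in full as Theorem B.9) concerns two doses. The *formation dose* is the $E$ at which the cache can answer alone. The *switch dose* is the $C$ at which it beats the copy in a conflict. The theorem leaves three gaps.

- It is first order in the step size $\eta$, with no control of the error over a long stream.
- Its lower bound on the formation dose assumes that a certain budget falls by a bounded amount during training. That amount is found by simulation, and the bound is vacuous when the blocked examples come first.
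- It gives no bound on the switch dose.

We address all three. Formation behaves as that paper proposed. The switch does not, because long clean training holds the cache's share of attention at order $1/\log N$, and this share multiplies what a corrupted example teaches the cache.

**Contributions.**

1. **How many examples build the cache.** We bound the formation dose for exact steps, every $N$ and every order. At the constants of Anonymous (2027) and $N\ge32{,}000$, it lies in $[376,452]$; the earlier conditional bracket was $[410,632]$ (Section 4).
2. **How many conflicts the cache can lose.** In any order, at most $O(\eta^{-1}\log N\log\log N)$ corrupted examples arrive while the cache is not winning (Section 5.1).
3. **How many examples flip the winner.** For evenly spaced or shuffled streams the switch dose is $(c_\eta+o(1))\log N\log\log N$, with $c_\eta=(1+O(\eta))/(4\eta)$. After a long clean opening, no order has a bounded switch dose (Sections 5.2 and 5.3).

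## 2 RELATED WORK

**The two-route model.** The model, its readouts and the idea of bounding what clean examples supply to the cache are due to Anonymous (2027). So is the first-order budget $e^{-\theta}-\theta-\alpha/2$, of which Lemmas B.1 and B.3 use modified forms. Log-coordinates and balanced factors come from the study of linear networks (Saxe et al., 2014; Du et al., 2018). That finite steps break the conservation laws of gradient flow is well known (Kunin et al., 2021; Hofmann, 2026).

**Collapse and recovery of a softmax.** On separable data, cross-entropy makes margins grow logarithmically (Soudry et al., 2018), and a learned feature can starve another (Pezeshki et al., 2021). Varre et al. (2026) prove that logistic gradient flow on a value–softmax model drives the losing attention weights down at rate $O(1/\log t)$. Lemma B.2 is a discrete counterpart for product gains. Xu et al. (2026) show that a two-expert softmax flow recovers from a share $\varepsilon$ in time $\Theta(1/\varepsilon)$ when the advantage is bounded above and away from zero. Here the advantage is learned and unbounded, and clean examples push back between corrupted ones.

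**Shortcuts and poisons.** LaBonte & Muthukumar (2026) prove that SGD on an XOR task favours a spurious feature when the minority fraction vanishes. Seddik & Seddik (2026) relate trigger strength to poison fraction for a quadratic neuron at its population optimum. Both fix a distribution. We fix integer counts and follow the iterates through a given order. Counting mistakes by a progress measure goes back to Novikoff (1962).

## 3 THE MODEL: ROUTES, STEPS AND READOUTS

### 3.1 Two routes and their exact updates

**ASSUMPTION 3.1** (*The model of Anonymous, 2027*). The parameters are $a,b,w,r,\theta$. The copy has gain $\alpha=ab$, the cache has gain $\gamma=wr$, and the cache's share is $\pi=1/(1+e^{-\theta})$. Put
$$u=\pi\gamma,\qquad v=(1-\pi)\alpha,\qquad m=u+v.$$
There are $V\ge3$ verbs, and $A$ is the correct one. A clean example gives $A$ the logit $m$. A blocked example gives it $\gamma$. A corrupted example gives it $u$ and gives a wrong verb $B$ the logit $v$. All other logits are zero, and $p$ is the softmax of the logits. Each example causes one gradient step on $-\log p_A$, of size $0<\eta\le\min(1/2,1/\log V)$. Initially $a_0=b_0>0$ and $w_0,r_0>0$.

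Let $s(z)=(V-1)/(V-1+e^z)$. A prime marks the state after a step, and $\Delta$ marks the change. Differentiating the loss shows that $a=b$ is preserved, that $w'=w+xr$ and $r'=r+xw$, and that the following table is exact.

| example | $x$ | $y$ | $\alpha'$ | $\Delta\theta$ |
|---|---|---|---|---|
| clean | $\eta\pi s(m)$ | $\eta(1-\pi)s(m)$ | $(1+y)^2\alpha$ | $-y\pi(\alpha-\gamma)$ |
| blocked | $\eta s(\gamma)$ | $0$ | $\alpha$ | $0$ |
| corrupted | $\eta\pi(1-p_A)$ | $\eta(1-\pi)p_B$ | $(1-y)^2\alpha$ | $y\pi\alpha+x(1-\pi)\gamma$ |

### 3.2 The readouts

**DEFINITION 3.2** (*Formed, winning, ahead*). Fix a level $\gamma^\star>\gamma_0$. The cache is *formed* if $\gamma\ge\gamma^\star$. It *wins* if
$$J=\log(u/v)=\theta+\log(\gamma/\alpha)>0,$$
and the copy wins if $J<0$. The copy *starts ahead* if $\theta_0\le0$ and $(w_0+r_0)/2<a_0$.

The *reference constants* are those simulated by Anonymous (2027): $\eta=0.01$, $V=32$, $a_0=0.3$, $w_0=r_0=0.003$ and $\theta_0=0$. With them the copy starts ahead.

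**THEOREM 3.3** (*One count, not two; informal*). *The formation dose is bounded independently of $N$ and of the order. If the copy starts ahead and the special examples are evenly spaced, the switch dose grows as $c_\eta\log N\log\log N$.*

Sections 4 and 5 give the formal statements, and Appendix B proves them.

## 4 FORMATION: A COUNT IN EVERY ORDER

The earlier budget leaks in proportion to the cache's gain, which is why it required a hypothesis. Replacing $\theta$ by $\theta-\gamma/2$ absorbs the leak. After a small change of coefficient, the result is monotone under exact steps.

Write
$$X=\log\frac{w+r}{2},\qquad \nu=\frac{(w_0-r_0)^2}{4},\qquad Q(\theta)=e^{-\theta}-\theta .$$
The function $Q$ is a decreasing convex bijection of $\mathbb R$. For $\kappa>0$ define
$$f_\kappa(\alpha)=\exp Q^{-1}\big(Q(\theta_0)+\kappa(\alpha-\alpha_0)\big),\qquad S_\kappa(\alpha_1)=\int_{\alpha_0}^{\alpha_1}f_\kappa(\alpha)\frac{d\alpha}{2\alpha}.$$
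The function $f_\kappa$ decreases and is $O(1/\alpha)$, so $S_\kappa(\infty)$ is finite. Finally put
$$\beta(z)=\log\big(1+\eta s(e^{2z})\big),\quad \beta_0=\log\big(1+\eta s(0)\big),\quad X^\star=\tfrac12\log\gamma^\star,\quad X^\circ=\tfrac12\log(\gamma^\star+\nu).$$

**THEOREM 4.1** (*The formation dose*). *Under Assumption 3.1, consider a stream with $C=0$, of any length and in any order.*

*(i) If the cache is formed at the end, then*
$$E\ge k_-:=\frac1{\beta_0}\Big(\int_{X_0}^{X^\star}e^{-e^{2z}/2}\,dz-S_+\Big),\qquad S_+=\Big(1+\frac\eta2\Big)\Big(S_{1/(2+\eta)}(\infty)+\eta e^{\theta_0}\Big).$$

*(ii) The cache is formed at the end if*
$$E\ge k_+:=\int_{X_0}^{X^\circ}\frac{dz}{\beta(z)}-\frac{S_-}{\beta_0}.$$
*One may always take $S_-=0$. One may take $S_-=S_{V^\eta/2}(\alpha_1)/(1+\eta/2)$ for any $\alpha_1\ge\max(\alpha_0,\gamma^\star)$ with*
$$(N-E)\log\big(1+\eta s(\alpha_1)\big)\ge X^\circ-X_0+\tfrac12\log(\alpha_1/\alpha_0).\tag{1}$$

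*(iii) If the copy starts ahead, there are integers $k_\infty$ and $n_0$, independent of the stream, with the following property. A stream that opens with $n_0$ clean examples forms the cache if $E>k_\infty$ and does not if $E<k_\infty$.*

As $w_0,r_0\to0$, both $k_-$ and $k_+$ equal $-X_0/\beta_0+O(1)$. The bracket therefore keeps a bounded width while the dose grows. The ratio of the ends of the earlier bracket tends instead to $s(0)/s(\gamma^\star)>1$.

At the reference constants and $N\ge32{,}000$, Appendix B.8 gives the last column below.

| level $\gamma^\star$ | earlier bracket (first order, conditional) | simulated by Anonymous (2027) | Theorem 4.1 (exact, every order) |
|---|---|---|---|
| $1$ | $[410,632]$ | 411–432 | $[376,452]$ |
| $\log31$ | $[474,1285]$ | 503 | $[402,532]$ |

The earlier lower ends are larger, but they presume that the budget barely falls. Ours also cover the order with all blocked examples first.

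## 5 ARBITRATION: WHY THE SWITCH IS NOT A COUNT

From here on $L=\log N$.

### 5.1 Few lost conflicts, whatever the order

Call a corrupted example a *mistake* if $J\le0$ when it arrives.

**THEOREM 5.1** (*A mistake bound*). *Under Assumption 3.1, every stream of length $N\ge16$ contains at most $K\eta^{-1}L\log L$ mistakes. The constant $K$ depends only on $V$ and the initial state.*

The usual online-to-batch argument turns this into a statement about checkpoints. Suppose the example types are drawn independently, each corrupted with probability $q$. The expected number of mistakes is then $q\sum_{t<N}\Pr(J_t\le0)$. Hence the cache wins at a uniformly random checkpoint with probability at least $1-KL\log L/(\eta qN)$.

### 5.2 The sharp threshold

**DEFINITION 5.2** (*Spread streams*). Fix integers $n=n(N)=N^{1-o(1)}$. A stream is *spread* if it opens with $n$ clean examples and has at least $n$ clean examples between any two corrupted ones.

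Let $\lambda=-\log(1-\eta)$, let $\xi\in(0,2\eta)$ be the solution of $(1-e^{-\xi})/\xi=1-\eta/2$, and put
$$c_\eta=\frac{2\eta-\xi}{4\xi(\eta+\lambda-\xi)}=\frac{1+O(\eta)}{4\eta}.\tag{2}$$

**THEOREM 5.3** (*The switch dose*). *Under Assumption 3.1, let the copy start ahead, and fix $E\ge0$ and $\delta\in(0,1)$. For all large $N$, every spread stream satisfies the following.*

*(i) If $C\le(1-\delta)c_\eta L\log L$, the copy wins at every step.*

*(ii) If $C\ge(1+\delta)c_\eta L\log L$, the cache wins at the end.*

Take $n=\lfloor N/L^5\rfloor$ and $C\le L^2$. The uniform schedule of Anonymous (2027), which puts the special examples at positions $\lfloor(2j+1)N/(2(E+C))\rfloor$, is then spread. Its switch dose, the least $C$ for which the cache wins at the end, is therefore
$$C^\star(N)=(c_\eta+o(1))\log N\log\log N.$$
A uniformly shuffled stream is spread with probability $1-O(L^4n/N)=1-o(1)$, by a union bound over the special examples and their pairs. It has the same threshold with high probability. The constant does not depend on $V$, $E$ or the initial state.

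*The idea.* Clean examples hold $\alpha$ near $L$. A corrupted example lowers $\alpha$ and raises $\pi$. The next clean examples restore $\alpha$ and lower $\pi$ again. While $\gamma\ll L$, this cycle acts on $d=e^{-\theta}/L$ through the map
$$F(d)=de^{-\eta/d}+\eta-\eta^2/2.\tag{3}$$
To first order in $\eta$, $F$ is the identity. The exact map has an attracting fixed point $\eta/\xi$, so gains in share do not accumulate. Progress comes from $X$, which rises by order $1/L$ per cycle and must reach about $\frac12\log L$.

Part (i) also shows that Theorem 5.1 is tight, since every corrupted example in those streams is a mistake.

### 5.3 The best order after clean training

**THEOREM 5.4** (*No order restores a count*). *Under Assumption 3.1, let the copy start ahead, and fix $E\ge0$ and $\delta\in(0,1)$.*

*(i) For all large $n$, the copy wins at every step of any stream that opens with $n$ clean examples and has $C\le(1-\delta)\log\log n/(2\lambda)$.*

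*(ii) For all large $N$, the cache wins at the end of the stream ordered clean, blocked, corrupted with $C=\lceil3V\eta^{-1}\log\log N\rceil$.*

So among streams that open with at least $N^c$ clean examples, for fixed $c\in(0,1)$, the least switch dose is $\Theta(\log\log N)$.

## 6 DISCUSSION AND CONCLUSION

A blocked example trains the cache with share one, so the strength of the copy does not affect it. A corrupted example trains the cache through the share that clean training has left. This is why one dose is a count and the other grows with $N$. The second still grows so slowly that it is a vanishing fraction of the data.

**Limitations.** The theorems concern the two-route model with plain steps of constant size. They do not cover the decoder, AdamW or a decaying rate. Theorems 4.1 and 5.1 hold at finite $N$, whereas Theorems 5.3 and 5.4 are asymptotic at fixed $\eta$. The threshold (2) comes from second-order terms, and we expect it to be accurate only when $\eta\log N$ is large. The switch doses simulated by Anonymous (2027) do rise with $N$ (104, 113 and 122 at 32k, 96k and 320k), but they cannot test this rate. Finally, Theorem 5.1 does not say that the cache leads at the last step of an adversarial order. The dose needed for that remains open.

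## A NOTATION

| plain word | symbol | meaning |
|---|---|---|
| contributions | $u,\ v,\ m$ | $\pi\gamma$, $(1-\pi)\alpha$, and their sum |
| log-gains | $X,\ Y$ | $\log((w+r)/2)$ and $\frac12\log\alpha$ |
| odds against the cache | $D$ | $e^{-\theta}=(1-\pi)/\pi$ |
| share potential | $Q$ | $Q(\theta)=D+\log D$ |
| run | – | a maximal stretch with no corrupted example |

Unless stated otherwise, implied constants may depend on $\eta$, $V$, $E$ and the initial state. Every $o(1)$ is uniform over the steps and streams considered.

## B PROOFS

### B.1 Facts about one step

We use $dQ/d\theta=-1/\pi$, $Q\le2D-1$ and $D\le\max(1,Q)$ throughout. Also $Q\ge1$ when $\theta\le0$.

**(F1)** Every step multiplies $w+r$ by $1+x$ and $w-r$ by $1-x$. Hence
$$\Delta X=\log(1+x),\qquad \gamma'\ge(1+x)^2\gamma,\qquad e^{2X}-\nu\le\gamma\le e^{2X}.$$

**(F2)** For $z\ge0$ we have $zs(z)\le\log V$. This is clear for $z\le\log V$, and beyond that point $zs(z)\le Vze^{-z}$, which decreases. On a clean step $\Delta\theta=\eta s(m)\big((1-\pi)u-\pi v\big)$ and $y\alpha=\eta vs(m)$. So a clean step satisfies
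$$x=y/D,\qquad \max(|\Delta\theta|,y\alpha)\le\eta ms(m)\le\eta\log V\le1,\qquad 2y\alpha\le\Delta\alpha\le(2+\eta)y\alpha\le3.$$

**(F3)** On a clean step, convexity of $Q$ gives $\Delta Q\ge y(\alpha-\gamma)$.

**(F4)** Over a stretch with no corrupted example that starts at $\alpha=\alpha_1$, we have $\sum y/\alpha\le1/\alpha_1$. Indeed $1-(1+y)^{-2}\ge y$ for $0\le y\le1/2$, so $y/\alpha\le1/\alpha-1/\alpha'$.

**(F5)** Blocked and corrupted steps lower neither $\theta$ nor $J$. On a mistake $p_B$ is the largest probability, so $p_A\le1/2$ and $p_B\ge1/V$. A mistake therefore has
$$\Delta\log\gamma\ge x\ge\eta\pi/2,\qquad \Delta J\ge x+2y\ge\eta/V.$$

### B.2 Proof of Theorem 4.1(i) and (ii)

**LEMMA B.1** (*Two exact budgets*). *On clean and blocked steps, $Q(\theta-\gamma/2)-\alpha/(2+\eta)$ never falls and $Q(\theta)-V^\eta\alpha/2$ never rises. Consequently, if $C=0$, then at every step*
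$$f_{V^\eta/2}(\alpha)\le e^\theta\le e^{\gamma/2}f_{1/(2+\eta)}(\alpha).\tag{4}$$

*Proof.* A blocked step raises $\gamma$ and fixes $\theta$ and $\alpha$, so both claims hold for it.

On a clean step put $q=y\pi\alpha$. Then $\Delta\theta=x(1-\pi)\gamma-q$ and $\Delta\gamma\ge2x\gamma$, so $\Delta(\theta-\gamma/2)\le-q$. By convexity,
$$\Delta Q(\theta-\gamma/2)\ge(1+e^{\gamma/2}D)q\ge y\alpha\ge\Delta\alpha/(2+\eta).$$
Also $\Delta\theta\ge-q$, and the slope of $Q$ on $[\theta-q,\theta]$ is at most $e^q/\pi$ in absolute value. Since $q\le\eta\log V$,
$$\Delta Q(\theta)\le qe^q/\pi\le V^\eta y\alpha\le V^\eta\Delta\alpha/2.$$
To get (4), sum over the steps, use $Q(\theta_0-\gamma_0/2)\ge Q(\theta_0)$, and invert $Q$. ■

*Proof of (i).* Let $\Psi(X)=\int_{X_0}^Xe^{-e^{2z}/2}dz$ and $f=f_{1/(2+\eta)}$. The integrand decreases and $\gamma\le e^{2X}$, so every step has $\Delta\Psi\le e^{-\gamma/2}\Delta X$. A blocked step thus adds at most $\beta_0$. By (4), a clean step adds at most
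$$e^{-\gamma/2}e^\theta y\le f(\alpha)y\le(1+\eta/2)f(\alpha)\Delta Y,$$
where we used $\log(1+y)\ge y/(1+y/2)$.

The function $f$ decreases from $e^{\theta_0}$, and $\Delta Y\le\eta$. So the left Riemann sum $\sum f(\alpha)\Delta Y$ exceeds $\int f\,dY$ by at most $\eta e^{\theta_0}$. Hence $\Psi(X_N)\le E\beta_0+S_+$. A formed cache has $X_N\ge X^\star$, which gives $E\ge k_-$. ■

*Proof of (ii).* Suppose the cache is not formed at the end. Then $\gamma<\gamma^\star$ and $X<X^\circ$ throughout. Let $S$ be the sum of $\Delta X$ over the clean steps.

A blocked step has $\Delta X\ge\beta(X)$, and $\beta$ decreases, so it adds at least $1$ to $\int_{X_0}^Xdz/\beta(z)$. A clean step adds at least $\Delta X/\beta_0$. Therefore
$$E+S/\beta_0<\int_{X_0}^{X^\circ}dz/\beta(z).$$
It remains to show $S\ge S_-$, which is trivial for $S_-=0$.

Assume (1). If $\alpha_N<\alpha_1$, then $m\le\max(\alpha,\gamma)\le\alpha_1$ throughout. Each clean step then raises $X+Y$ by at least $\log(1+x+y)\ge\log(1+\eta s(\alpha_1))$. By (1), this contradicts $X_N<X^\circ$ and $\alpha_N<\alpha_1$. So $\alpha_N\ge\alpha_1$.

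By (4), a clean step has $\Delta X\ge f_{V^\eta/2}(\alpha)\Delta Y/(1+\eta/2)$. A left Riemann sum of a decreasing function is at least its integral, so $S\ge S_-$. ■

### B.3 The clean opening, and Theorem 4.1(iii)

**LEMMA B.2** (*Clean training*). *Let the copy start ahead. On a clean stream, $\theta\le0$ and $\gamma<\alpha$ always, and $X$ is bounded. After $n\to\infty$ steps, $\alpha=(1+o(1))\log n$ and $D=(\frac12+o(1))\alpha$.*

*Proof.* Let $k_0=e^{2(X_0-Y_0)}<1$. While $\theta\le0$ we have $x\le y$, so $X-Y$ does not rise and $\gamma\le k_0\alpha$. This in turn makes $\theta$ fall. By induction both properties persist.

By (F2) and (F3), $Q\ge1+(1-k_0)(\alpha-\alpha_0)/3$. Hence $D\ge c\alpha$ for some $c>0$. By (F4), $\sum x=\sum y/D$ is finite. So $X$ and $\gamma$ are bounded, and $m=\alpha-\pi(\alpha-\gamma)=\alpha+O(1)$.

It follows that $y\asymp e^{-\alpha}$. Thus $\alpha\to\infty$ and $\Delta e^\alpha\asymp\alpha$. Summing gives $c'n\le e^{\alpha_n}\le O(n\alpha_n)$ with $c'>0$, so $\alpha_n=(1+o(1))\log n$.

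Finally $y\to0$ and $\Delta\theta\to0$, so $\Delta Q=(1+o(1))y(\alpha-\gamma)=(\frac12+o(1))\Delta\alpha$. Hence $D\sim Q\sim\alpha/2$. ■

*Proof of Theorem 4.1(iii).* On the infinite clean stream, $w$ and $r$ increase to finite limits. Apply blocked steps alone to this limit point. The gain increases strictly and without bound along the resulting orbit. Let $k_\infty\ge0$ be the first index at which it is at least $\gamma^\star$.

Now take a stream that opens with $n$ clean examples. Before formation, $w$ and $r$ are bounded, and (4) gives $x=O(y/\alpha)$ on clean steps. By (F4), the clean steps between the opening and formation move $(w,r)$ by a total of $O(1/\alpha_n)=o(1)$, with constants independent of $E$.

The blocked update depends only on $(w,r)$ and is Lipschitz on bounded sets. So after the opening, $(w,r)$ follows the orbit within $o(1)$, up to and including formation or the $(k_\infty+1)$-th blocked step, whichever comes first. The orbit's gain is strictly below $\gamma^\star$ before index $k_\infty$ and strictly above it at index $k_\infty+1$. Both claims follow for large $n$. ■

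### B.4 A floor for the share, and Theorem 5.1

**LEMMA B.3** (*The share cannot collapse further*). *At every step of every stream of length $N\ge3$,*
$$1/\pi\le\Lambda:=70L+V+|Q(\theta_0)|.$$

*Proof.* Put $\bar\alpha=\min(\alpha,6L)$ and $G=Q-\bar\alpha/2$. Blocked steps do not change $G$. Every step has $\Delta\theta\ge-1$, so a step that starts with $D<12L$ ends with $G'\le2D'\le66L$.

Now suppose $D\ge12L$, so that $\pi\bar\alpha\le1/2$.

*A corrupted step.* Here $\Delta\theta\ge q:=y\pi\bar\alpha$. Using $e^{-q}\le1-q+q^2/2$ and $D\pi\le1$,
$$\Delta Q\le-q/\pi+Dq^2/2\le-y\bar\alpha+y^2\bar\alpha/2\le\Delta\bar\alpha/2.$$
The last inequality holds because $\bar\alpha'\ge(1-y)^2\bar\alpha$. So $\Delta G\le0$.

*A clean step.* Here $\Delta\theta\ge-q$ with $q:=y\pi\alpha\le1$. Using $e^q\le1+q+q^2$,
$$\Delta Q\le q/\pi+Dq^2\le y\alpha+\pi(y\alpha)^2.$$
If $\alpha'\le6L$, this is at most $y\alpha+y^2\alpha/2=\Delta\bar\alpha/2$, so $\Delta G\le0$. If $\alpha'>6L$, then $\alpha\ge3L$ and $m\ge2L$. In that case $\Delta G\le2y\alpha\le ms(m)\le2VL/N^2$. All such steps together add at most $V$.

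Thus $G\le\max(Q(\theta_0),66L)+V$ always. The claim follows from $Q\le G+3L$ and $1/\pi\le1+\max(1,Q)$. ■

*Proof of Theorem 5.1.* By (F5) and Lemma B.3, each mistake raises $\log\gamma$ by at least $\eta/(2\Lambda)$, and no step lowers it. So the number of mistakes with $\gamma<3L\Lambda$ is at most
$$1+\frac{2\Lambda}{\eta}\max\Big(0,\log\frac{3L\Lambda}{\gamma_0}\Big).$$

Once $\gamma\ge3L\Lambda$, we have $m\ge u\ge3L$ for the rest of the stream. At the first such time $J\ge-\log(\alpha_0+3N)$, since $\Delta\alpha\le3$ on every step. Each later clean step lowers $J$ by at most
$$|\Delta\theta|+2y\le(m+2)s(m)\le V(3L+2)/N^3.$$
Together these steps lower it by at most $V$. No other step lowers $J$, and each mistake raises it by at least $\eta/V$. So at most $1+(V/\eta)\big(V+\log(\alpha_0+3N)\big)$ further mistakes occur. Adding the two counts proves the theorem. ■

### B.5 On a spread stream a win is permanent

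Define
$$\mathcal P=\{J\le0,\ \theta\le0\},\qquad \mathcal T=\{J>0,\ \gamma>\alpha,\ u\ge2\}.$$

**LEMMA B.4** (*A trap*).

*(a) No step leaves $\mathcal T$.*

*(b) A clean or blocked step from $\mathcal P$ ends with $\theta\le0$.*

*(c) A state with $\alpha\ge4$ lies in $\mathcal P\cup\mathcal T$ if $\theta\le0$ or $\gamma>\alpha$.*

*Proof.* (a) From $\mathcal T$, no step lowers $\theta$ or $\gamma$, so none lowers $u$. Blocked steps, corrupted steps and clean steps with $\theta\ge0$ do not lower $\gamma/\alpha$ either.

It remains to treat a clean step with $\theta<0$. Put $h=\eta s(m)$. Since $u>v$ and $u\ge2$,
$$\Delta\theta\ge h(1-2\pi)u\ge2h(1-2\pi),\qquad \Delta\log(\gamma/\alpha)\ge-2(y-x)=-2h(1-2\pi).$$
So $\Delta J\ge0$. Moreover $1-2\pi=\tanh(|\theta|/2)\le|\theta|/2$ and $\log(\gamma/\alpha)>|\theta|$. Hence $\log(\gamma'/\alpha')>(1-h)|\theta|>0$.

(b) A blocked step fixes $\theta$. On a clean step, $u\le v$ and $hv\le1$ give $\Delta\theta\le hv(1-2\pi)\le|\theta|/2$.

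(c) If $\theta\le0$ and $J>0$, then $\gamma>\alpha$ and $u>v\ge\alpha/2\ge2$. If $\theta>0$ and $\gamma>\alpha$, then $J>0$ and $u\ge\gamma/2\ge2$. ■

A large corrupted step could in principle jump to a state with $\theta>0$ and $\gamma\le\alpha$, which lies in neither region. The next lemma rules this out on spread streams. Put $c=1-(1-\eta/6)^2$.

**LEMMA B.5** (*The state between corrupted examples*). *Let the copy start ahead, let the stream be spread, and let $N$ be large.*

*(a) The state stays in $\mathcal P$ until it enters $\mathcal T$, if it ever does. While it is in $\mathcal P$, $\alpha\le(1+o(1))L$.*

*(b) A corrupted example that arrives in $\mathcal P$ finds $\alpha\ge L/3$. If it finds $\gamma\le(1-c)\alpha$, then it finds $\alpha=(1+o(1))L$ and $D\ge c_1L$, for a constant $c_1>0$.*

*Proof.* We argue by induction over runs. The hypothesis is that the run starts in $\mathcal P$, either at the initial state or with $L/12\le\alpha\le(1-c+o(1))L$.

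*Step 1: exits within a run.* By Lemma B.2, the opening stays in $\mathcal P$ and ends with $\alpha\ge L/2$. So $\alpha\ge4$ at any exit from $\mathcal P$ within a run. By Lemma B.4(b) and (c), such an exit leads into $\mathcal T$.

*Step 2: the ceiling on $\alpha$.* Consider the clean steps of the run that start in $\mathcal P$ with $\alpha\ge L+2\sqrt L$. The first of them has $\alpha\le L+2\sqrt L+3$. Call such a step *slow* if $m\ge L+\sqrt L$, and *fast* otherwise. Over the slow steps, $\sum y\le NVe^{-L-\sqrt L}=o(1)$.

At a fast step $\pi(\alpha-\gamma)=\alpha-m>\sqrt L$, so $\Delta\theta\le-y\sqrt L$. Also $\gamma<m<L+\sqrt L$ there. Since $\gamma$ never falls, every earlier step under consideration had $\gamma<\alpha$ and lowered $\theta$.

Let $T$ be the sum of $y$ over the fast steps before a given fast step. At that step $\theta\le-T\sqrt L$ and $\alpha\le2Le^{2T}$. Therefore
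$$\sqrt L\le\pi\alpha\le2Le^{-(\sqrt L-2)T},$$
which forces $T=o(1)$. The last fast step itself has $y\le1/\alpha=o(1)$. Hence $\alpha\le(1+o(1))L$. This used only that the run starts with $\alpha\le L$, so the error does not accumulate over runs.

*Step 3: the end of a run.* Suppose the run ends in $\mathcal P$ and a corrupted example follows. The run has at least $n$ clean steps, and over them $\sum\log(1+y)=O(\log L)$ by Step 2. In $\mathcal P$ we have $y\ge\eta s(m)/2$. So some step has $s(m)\le N^{-1+o(1)}$, that is, $m\ge(1-o(1))L$.

Now $m\le\max(\alpha,\gamma)$, and in $\mathcal P$ also $m\le2v\le2\alpha$. Neither gain falls within a run. So at the end of the run,
$$\max(\alpha,\gamma)\ge(1-o(1))L,\qquad\alpha\ge L/3.$$
The corrupted example finds $v\ge\max(u,L/6)$, so $p_B\ge1/3$ and $y\ge\eta/6$. Thus $L/12\le\alpha'\le(1-c)\alpha$.

*Step 4: the corrupted step.* If $\gamma>(1-c)\alpha$, then $\gamma'>\alpha'$, and the new state is in $\mathcal P\cup\mathcal T$ by Lemma B.4(c).

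Otherwise, Steps 2 and 3 give $\alpha=(1+o(1))L$, and $\gamma\le(1-c+o(1))L$ held throughout the run. Consider the final segment of the run on which $\alpha\ge(1-c/2)L$. It raises $\alpha$ by $(c/2-o(1))L$. On it $\alpha-\gamma\ge c\alpha/3$, so (F2) and (F3) give $\Delta Q\ge c\,\Delta\alpha/9$. It starts with $Q\ge1$, and so it ends with $D\ge Q/2\ge c_1L$.

The corrupted step then has $\Delta\theta\le\eta\pi(\alpha+\gamma)=O(1)$, so $\theta'<0$. Lemma B.4(c) again puts the new state in $\mathcal P\cup\mathcal T$. This completes the induction. ■

### B.6 One cycle, and Theorem 5.3

Fix a small $\varepsilon>0$. Constants in $O(\cdot)$ do not depend on $\varepsilon$ unless marked, and $o(1)$ is taken at fixed $\varepsilon$. Put $t_0=(1-\eta)^2$ and
$$M(d)=\frac\eta d+\int_{t_0}^1\frac{dt}{t\,(2de^{-\eta/d}+t-t_0)}.$$

**LEMMA B.6** (*The cycle map*). *In the setting of Lemma B.5, let a corrupted example arrive in $\mathcal P$ with $\gamma\le\varepsilon L$, and put $d=D/L$.*

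*(a) We have $d\in[c_1,71]$. Throughout the following run, $J<0$, $\theta<0$ and $\gamma=O(\varepsilon L)$.*

*(b) If another corrupted example follows, it finds $D/L=F(d)+O(\varepsilon)+o(1)$. The first corrupted step and the clean steps of the run together raise $X$ by $(M(d)+O(\varepsilon)+o(1))/L$.*

*Proof.* Lemmas B.3 and B.5(b) give $d\in[c_1,71]$ and $\alpha=(1+o(1))L$. So $u=O(\varepsilon)$ and $v=(1+o(1))L$, and both $p_B$ and $1-p_A$ equal $1-o(1)$. The corrupted step therefore has
$$\alpha'=(t_0+o(1))L,\qquad\Delta\theta=\eta/d+O(\varepsilon)+o(1),\qquad\Delta X=(\eta/d+o(1))/L.$$
In particular $\alpha'\ge L/5$ and $D'\ge c_2L$ for a constant $c_2>0$.

In the following run, as long as $\gamma\le L/10$, no step raises $\theta$. So $D\ge c_2L$, $J<0$, and $\alpha\le(1+o(1))L$ by Lemma B.5(a). The clean steps so far then have $\sum y=O(1)$ and $\sum x=O(1/L)$. The blocked steps add at most $\eta E$ to $X$. By (F1),
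$$\gamma\le(\varepsilon L+\nu)e^{2\eta E+o(1)}=O(\varepsilon L).$$
For small $\varepsilon$ this is below $L/10$, so the condition persists. This proves (a).

Each clean step of the run has $m\ge L/6$, so $y$ and $\Delta\theta$ are $o(1)$. Therefore
$$\Delta D=(1+o(1))y(\alpha-\gamma)=\big(\tfrac12+O(\varepsilon)+o(1)\big)\Delta\alpha,\qquad\Delta X=(1+o(1))\frac{\Delta\alpha}{2\alpha D}.$$
Write $t=\alpha/L$. Summing the first relation gives
$$D/L=de^{-\eta/d}+(t-t_0)/2+O(\varepsilon)+o(1).$$
By Lemma B.5(b), the next corrupted example arrives at $t=1+o(1)$. Since $(1-t_0)/2=\eta-\eta^2/2$, this gives the claim about $F$. Summing the second relation gives $1/L$ times a Riemann sum of mesh $o(1)$ for the integral in $M$, with error $(O(\varepsilon)+o(1))/L$. ■

The argument for (a) also applies to the part of the first run after the opening, which starts with $\alpha\sim L$, $D\sim L/2$ and $X=O(1)$ by Lemma B.2. So the first run stays in $\mathcal P$, with $J<0$ and $X=O(1)$.

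**The fixed point.** The derivative of $F$ is $e^{-\eta/d}(1+\eta/d)\in(0,1)$. The equation $F(d)=d$ becomes $(1-e^{-\xi})/\xi=1-\eta/2$ with $\xi=\eta/d$. The left side decreases from $1$ to $0$. At $\xi=2\eta$ it is at most $1-\eta+2\eta^2/3<1-\eta/2$. So there is a unique fixed point $d_*=\eta/\xi$, and $\xi<2\eta$.

Put $k=2d_*-1=(2\eta-\xi)/\xi$. Then $k+t_0=2d_*e^{-\xi}$ and $k+1=2d_*$, so
$$\mu:=M(d_*)=\xi+\int_{t_0}^1\frac{dt}{t(k+t)}=\xi+\frac{2\lambda-\xi}{k}=\frac{2\xi(\eta+\lambda-\xi)}{2\eta-\xi}=\frac1{2c_\eta}.$$
The expansion in (2) follows from $\xi=\eta+O(\eta^2)$ and $\lambda=\eta+O(\eta^2)$.

*Proof of Theorem 5.3.* Let $d_j$ and $X_{(j)}$ be the values of $D/L$ and $X$ when the $j$-th corrupted example arrives. Let $j_\varepsilon$ be the first $j$ at which $\gamma>\varepsilon L$, with $j_\varepsilon=\infty$ if there is none. By induction, Lemma B.6 applies to every corrupted example before $j_\varepsilon$.

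On a compact subinterval of $(0,\infty)$ containing $[c_1,71]$ and $d_*$, the derivative of $F$ is at most some $q_0<1$, and $M$ is Lipschitz. So for $j<j_\varepsilon$,
$$|d_j-d_*|=O(q_0^{\,j})+O(\varepsilon)+o(1).$$
Now sum the increments of $X$. The blocked steps contribute at most $\eta E$ in total, so
$$X_{(j)}=O(1)+\frac jL\big(\mu+O(\varepsilon)+o(1)\big)\qquad\text{for }j\le\min(j_\varepsilon,C).\tag{5}$$

(i) Choose $\varepsilon$ small in terms of $\delta$. If $j_\varepsilon\le C$, then (5) gives $X_{(j_\varepsilon)}\le\frac12(1-\delta/2)\log L$ for large $N$. But (F1) gives $X_{(j_\varepsilon)}\ge\frac12\log(\varepsilon L)$, a contradiction. So Lemma B.6 applies to every corrupted example, and $J<0$ throughout.

(ii) For $j<j_\varepsilon$ we have $X_{(j)}\le\frac12\log(\varepsilon L+\nu)\le\frac12\log L$. For $\varepsilon$ small in terms of $\delta$, (5) therefore forces $j_\varepsilon\le(1+\delta/2)c_\eta L\log L$. At least $(\delta/2)c_\eta L\log L$ corrupted examples remain.

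Suppose the state never enters $\mathcal T$. By Lemma B.5(a) it stays in $\mathcal P$, so all the remaining corrupted examples are mistakes. Each raises $\log\gamma$ by at least $\eta/(2\Lambda)$. After $O_\varepsilon(L)$ of them, $\gamma\ge2L>\alpha$ for the rest of the stream.

From then on no step lowers $\theta$. Each corrupted example raises it by at least $x(1-\pi)\gamma\ge\eta L/(2\Lambda)$, which is bounded below by a positive constant. Since $\theta\ge-\log\Lambda$, a further $O(\log L)$ of them make $\theta>0$. Enough corrupted examples remain for this, which contradicts membership in $\mathcal P$.

So the state enters $\mathcal T$, and by Lemma B.4(a) the cache wins at the end. ■

### B.7 Proof of Theorem 5.4

(i) The copy wins during the opening by Lemma B.2. Put $\ell=\log n$ and $\rho=\alpha/D$. At the end of the opening, $\rho=2+o(1)$ and $X=O(1)$. At all later times,
$$\alpha\ge(1-\eta)^{2C}\alpha_n\ge\ell^\delta/2.$$
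We show by induction that $\rho\le2+\eta/2$ from then on.

Suppose this has held so far, so that $\pi\le1/D\le3/\alpha$. By (F4), the clean steps since the opening have added $O((C+1)\ell^{-\delta})=o(1)$ to $X$. The corrupted steps have added $O(C\ell^{-\delta})=o(1)$, and the blocked steps at most $\eta E$. Hence $\gamma=O(1)$, $u=o(1)$ and $v\to\infty$. Consider the next step.

- A blocked step fixes $\rho$.
- A clean step has $y=o(1)$ and $\Delta\log\rho\le y(2-\rho+o(1))$. This is negative if $\rho\ge2+\eta/4$. Otherwise it is too small to carry $\rho$ past $2+\eta/2$.
- A corrupted step has $y=\eta-o(1)$, so
$$\Delta\log\rho\le2\log(1-y)+y\rho+o(1)\le-2\eta-\eta^2+\eta(2+\eta/2)+o(1)<0.$$

The induction closes, and $u<v$ throughout.

(ii) By Lemma B.2, the clean examples leave $J=-2\log L+O(1)$. No later step lowers $J$. If $J\le0$ at the end, then every corrupted example was a mistake. By (F5) they raised $J$ by at least $3\log L$, a contradiction for large $N$. ■

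### B.8 The numbers in Section 4

At the reference constants, $\alpha_0=0.09$, $Q(\theta_0)=1$, $\nu=0$, $X_0=\log0.003$ and $\beta_0\le0.009641$. For $D\ge1$ we have $D\le Q\le2D-1$, so
$$\frac1{1+\kappa(\alpha-\alpha_0)}\le f_\kappa(\alpha)\le\frac2{2+\kappa(\alpha-\alpha_0)}.$$
Integrating gives
$$S_\kappa(\infty)\le\frac{\log(2/(\kappa\alpha_0))}{2-\kappa\alpha_0},\qquad S_\kappa(\alpha_1)\ge\frac1{2(1-\kappa\alpha_0)}\log\frac{\alpha_1}{\alpha_0\big(1+\kappa(\alpha_1-\alpha_0)\big)}.$$
Hence $S_+\le1.963$, and $S_-\ge1.478$ at $\alpha_1=7$.

Let $g(z)=\sum_{i\ge1}z^i/(i\cdot i!)$. Integrating term by term, and using $1/\log(1+t)\le1/t+1/2$,
$$\int_{X_0}^{X^\star}e^{-e^{2z}/2}dz\ge X^\star-X_0+\tfrac12g(-\gamma^\star/2),$$
$$\int_{X_0}^{X^\star}\frac{dz}{\beta(z)}\le\Big(\frac{3200}{31}+\frac12\Big)(X^\star-X_0)+\frac{50}{31}g(\gamma^\star).$$

| $\gamma^\star$ | first integral | second integral | $k_-$ | $k_+$ |
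|---|---|---|---|---|
| $1$ | $\ge5.587$ | $\le604.7$ | $>375$ | $<452$ |
| $\log31$ | $\ge5.830$ | $\le685.2$ | $>401$ | $<532$ |

At both levels, condition (1) holds for $\alpha_1=7$ once $N-E\ge31{,}300$. This covers $N\ge32{,}000$ with $E\le700$. For $E>700$, Theorem 4.1(ii) applies with $S_-=0$. ■
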